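\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{Wide Fully Connected Two-Layer Neural Networks:\\ The Exact Transition Point at Zero Margin\\ and the Storage Capacity at Large Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
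\maketitle

\begin{abstract}
The Gardner volume measures the set of weights with which a network fits random labels, and the storage capacity is the load at which this set becomes empty.
Nishiyama and Ohzeki computed both for fully connected two-layer networks by the replica method.
We analyze their model rigorously, for Gaussian inputs and non-affine activations whose derivative grows at most linearly, as the input dimension and then the width tend to infinity.
At zero margin, we prove that the free entropy takes its permutation-symmetric value if and only if the load is at most an explicit number $\alpha_*$.
This confirms the predicted transition points for ReLU and quadratic activations and refutes the predicted value $4.142$ for erf, for which $\alpha_*<2.4$.
Up to $\alpha_*$ we also prove the predicted division of labor, for Lipschitz activations with nonzero mean derivative.
At every margin $\kappa>0$, the capacity per parameter is at most $E_0^2/\kappa^2$, where $E_0$ is the ground state energy of a spherical spin glass determined by the activation.
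This bound is asymptotically exact as $\kappa\to\infty$.
In that limit, the replica-symmetric capacity is correct only for quadratic polynomials.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

How many arbitrary labels a neural network can fit, and what its solutions look like, are basic questions about its expressive power and its optimization.
Statistical mechanics approaches both through the volume of the weights that fit a random dataset \cite{gardner}.

Nishiyama and Ohzeki \cite{NO} carried out this program for the fully connected committee machine (FCM) with a generic activation.
They reached three conclusions in the limit of infinite width.
The capacity per parameter is finite and can be estimated under the replica-symmetric (RS) and one-step replica-symmetry-breaking (1-RSB) ansatzes.
The hidden weights are as negatively correlated as possible, which is called a \emph{division of labor}.
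Finally, a \emph{permutation-symmetric} (PS) solution gives the free entropy up to a load $\alpha_{\rm PS}$ that depends on the activation.

These conclusions rest on the replica method and on a symmetry assumption for the overlaps between hidden units.
Our aim is to replace them by theorems.
We determine the transition point at zero margin and the leading term of the capacity at large margin, with no assumption on the overlaps.
Some of the predictions turn out to be exact, and others have to be corrected.

\subsection{Related works}

Permutation symmetry breaking and the division of labor were first found by replica calculations for sign activations \cite{barkai,engel}.
For tree-like machines with generic activations, there are RS and 1-RSB calculations \cite{baldassi,zavatone}, a full-RSB calculation \cite{annesi}, and Stojnic's analyses by random duality \cite{stojnic}.
The hidden units of a tree-like machine see independent inputs, so correlations between their weights play no role.

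For fully connected networks, interpolation results such as \cite{baum,bubeck,madden} store a number of patterns proportional to the number of weights when the weights are unconstrained.
The rigorous result closest to our capacity theorem is due to Montanari and Zhou \cite{MZ}.
They bound the capacity per parameter by $C/\kappa^2$ for Lipschitz activations and bounded weights.
For the model of \cite{NO}, we find the best constant $C$.

In the teacher-student scenario, Aubin et al.\ \cite{aubin} justified the replica formula at fixed width under a technical assumption, and Barbier et al.\ \cite{barbierwide} gave a replica theory for wide networks.
We prove the case we need by adaptive interpolation \cite{BM,glm}.

Several other ideas in our proofs have precedents.
The link between planted models and the failure of the annealed approximation is known for sparse constraint satisfaction problems \cite{KZ,CKPZ}.
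Planted spherical spin glasses are bounded band by band in \cite{AMS,HS}, and a Gaussian surrogate for wide networks is used in \cite{MU}.
Estimates on the cost of one more constraint go back to Talagrand \cite{talagrandbook}; see also \cite{NS}.
Two further steps are needed here.
We must satisfy every constraint exactly, with estimates uniform in the width, and we must control all correlation patterns among the hidden units.

\subsection{Organization of this paper}

Section~\ref{sec:main} defines the model and states the theorems.
Section~\ref{sec:ex} evaluates them for the three activations considered in \cite{NO}.
Section~\ref{sec:disc} reviews what is proved and what is left open.
The proofs are in Appendix~\ref{app}.

\section{Rigorous Analysis}\label{sec:main}

\subsection{Setup}

We use the model of \cite{NO}, rescaled so that the hidden weights are unit vectors.
The width $K$ is even, and $v\in\{\pm1\}^K$ is fixed with $\sum_kv_k=0$.
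The matrix $W$ has rows $w_1,\dots,w_K\in S^{N-1}$, and $\vol$ is the uniform probability measure on such matrices.
The output for an input $x$ is the sign of $s(Wx)$, where
\[
s(h)=\frac1{\sqrt K}\sum_{k=1}^Kv_kg(h_k)\,.
\]
Throughout, the activation $g$ is not affine and satisfies
\begin{equation}\label{eq:g}
|g(a)-g(b)|\le L(1+|a|+|b|)\,|a-b|
\end{equation}
for some $L$.
This covers ReLU, erf, tanh and $x^2$.

Put $n=NK$ and $P=\lfloor\alpha n\rfloor$, with $\alpha>0$ fixed.
The inputs $x^\mu\sim\mathsf N(0,I_N)$ and the uniform labels $y^\mu\in\{\pm1\}$, $\mu\le P$, are independent.
We collect them in a $P\times N$ matrix $X$ and a vector $Y$.
For a margin $\kappa\ge0$ and a set $\cV$ of weights, the Gardner volume is
\[
Z_\kappa(\cV)=\vol\{W\in\cV:\ y^\mu s(Wx^\mu)>\kappa\text{ for all }\mu\}\,.
\]
We write $Z_\kappa$ when $\cV$ is the set of all weights.

As in \cite{NO}, $N$ tends to infinity before $K$.
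The symbol $o(1)$ denotes a quantity with $\lim_K\limsup_N|\cdot|=0$, and \emph{with high probability} (whp) means with probability $1-o(1)$.
The symbols $o_N(1)$ and $o(N)$ refer to $N\to\infty$ at fixed $K$.

Let $g_p$ be the coefficients of $g$ in the orthonormal Hermite basis, so that $g_1=\E g'(z)$ for a standard normal $z$.
Define
\[
\xi(q)=\sum_{p\ge2}g_p^2q^p\,,\qquad \rho(q)=\xi(q)/\xi(1)\,.
\]
Then $\xi(1)=\mathrm{Var}\,g(z)-g_1^2>0$ and $\xi'(1)=\E g'(z)^2-g_1^2<\infty$.

The division of labor is measured by
\[
\bar c=\frac1K\sum_{k\ne l}v_kv_l\,w_k\cdot w_l=|m|^2-1\,,\qquad m=\frac1{\sqrt K}\sum_kv_kw_k\,.
\]
The saddle point of \cite{NO} has $v_kv_l\,w_k\cdot w_l=-1/(K-1)$, and hence $\bar c=-1$.
Such weights lie in both of the sets
\[
\cU=\{W:\ |w_k\cdot w_l|\le 2/K\text{ for }k\neq l\}\,,\qquad \cW=\{W\in\cU:\ |m|^2\le2/K\}\,.
\]

\subsection{Main results}

\subsubsection{Permutation symmetry and its breaking}

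Let $H(t)=\Pp(z>t)$, and let $h_2$ be the binary entropy in nats.
For $r,q\in[0,1)$ put
\[
\Psi(r)=\log2-\E\,h_2\Big(H\Big(z\sqrt{\tfrac r{1-r}}\Big)\Big)\,,\qquad
J(q)=-\tfrac12\big(q+\log(1-q)\big)\,,
\]
and set $\Psi(1)=\log 2$.
The transition point will be
\begin{equation}\label{eq:astar}
\alpha_*=\inf_{0<q<1}\frac{J(q)}{\Psi(\rho(q))}\,.
\end{equation}
With our normalization of the volume, the PS solution of \cite{NO} has free entropy $-\alpha\log2$ at $\kappa=0$.

\begin{theorem}\label{thm:ps}
Let $\kappa=0$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_*$, then $n^{-1}\log Z_0=-\alpha\log2+o(1)$ whp. In particular, solutions exist.
\item[(b)] If $\alpha>\alpha_*$, there is $c>0$ such that $n^{-1}\log Z_0\le-\alpha\log2-c$ whp.
\item[(c)] Suppose that $g$ is Lipschitz, $g_1\ne0$ and $\alpha\le\alpha_*$. For every $\eta>0$ there is $c>0$ such that $Z_0(\{\bar c\ge-1+\eta\})\le e^{-cn}Z_0$ whp.
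\end{enumerate}
\end{theorem}

The condition $g_1\neq0$ cannot be dropped from (c).
If $g$ is even, the solution set is invariant under each reflection $w_k\mapsto-w_k$, so $\bar c$ has mean zero over it.

\subsubsection{Storage capacity}

Let $\alpha_c^-(\kappa)$ be the supremum of the loads at which a solution exists whp.
Let $\alpha_c^+(\kappa)$ be the infimum of the loads at which whp there is none.
Theorem~\ref{thm:ps} gives $\alpha_c^-(0)\ge\alpha_*$.
In our notation, the RS capacity of \cite{NO} is
\[
\alpha_{\rm RS}(\kappa)=\frac{\xi'(1)}{\E\big(\kappa+\sqrt{\xi(1)}\,z\big)_+^2}\,.
\]
Our bounds replace $\xi'(1)$ by the square of
\begin{equation}\label{eq:E0}
E_0=\frac12\inf_\phi\int_0^1\Big(\xi''(q)\phi(q)+\frac1{\phi(q)}\Big)dq\,,
\end{equation}
where $\phi$ ranges over the positive, concave, nonincreasing functions on $[0,1]$.
This is the ground state energy of the spherical spin glass with mixture $\xi$ \cite{CS,JT}.

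\begin{theorem}\label{thm:cap}
\begin{enumerate}
\item[(a)] For every $\kappa>0$, $\ \alpha_c^+(\kappa)\le E_0^2/\kappa^2$.
\item[(b)] As $\kappa\to\infty$, both $\kappa^2\alpha_c^-(\kappa)$ and $\kappa^2\alpha_c^+(\kappa)$ tend to $E_0^2$.
\item[(c)] Let $\kappa\ge0$ and $\alpha>\alpha_{\rm RS}(\kappa)\,E_0^2/\xi'(1)$. For every $A>0$, the volume restricted to $\cW$ satisfies $Z_\kappa(\cW)\le e^{-An}$ whp.
\end{enumerate}
\end{theorem}

The constant function $\phi=\xi'(1)^{-1/2}$ gives $E_0^2\le\xi'(1)$.
Equality holds if $\xi''$ is constant.
Otherwise $\xi''$ is strictly increasing, and replacing $\phi$ by $\phi-\eps q$ changes the integral in \eqref{eq:E0} at the rate $-\int_0^1(\xi''(q)-\xi'(1))\,q\,dq<0$.
Since $\kappa^2\alpha_{\rm RS}(\kappa)\to\xi'(1)$, the RS capacity is asymptotically correct at large margin exactly when $g$ is a quadratic polynomial.
For every other activation and every $\kappa\ge0$, part (c) shows that the free entropy restricted to $\cW$ reaches $-\infty$ strictly before $\alpha_{\rm RS}(\kappa)$.

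\subsubsection{Comparison with the teacher-student scenario}

Let $\tilde g(t)=g(t)-g_0-g_1t$, and define $\tilde s$ as $s$ with $\tilde g$ in place of $g$.
Then
\begin{equation}\label{eq:split}
s(Wx)=g_1\,m\cdot x+\tilde s(Wx)\,.
\end{equation}
Thus the division of labor removes the linear part of the output.
The remaining part defines a teacher-student problem.

\begin{proposition}\label{prop:ts}
Let $W^*$ be a uniformly random matrix with orthonormal rows, and label the inputs by $y^\mu=\sgn\tilde s(W^*x^\mu)$, with $\sgn0=-1$.
The relative entropy of the law of $(X,Y)$ with respect to the law with random labels is $(\Delta(\alpha)+o(1))n$, where
\[
\Delta(\alpha)=\max_{0\le q<1}\big\{\alpha\Psi(\rho(q))-J(q)\big\}\,.
\]
\end{proposition}

We have $\Delta(\alpha)=0$ exactly when $\alpha\le\alpha_*$.
So the transition in the storage problem and the transition for this teacher occur at the same load, which makes precise the analogy with specialization noticed in \cite{NO}.

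The proof of Theorem~\ref{thm:ps} follows this link.
Below $\alpha_*$, Proposition~\ref{prop:ts} yields a large volume of approximate solutions, which we turn into exact ones.
Conversely, suppose that some set of solutions has nearly the volume $2^{-P}$.
We show that its typical members compute nearly the same function as a teacher of the above kind.
This forces $m\approx0$ under the assumptions of (c), and it is impossible above $\alpha_*$.

\section{Examples}\label{sec:ex}

\subsection{Bounds on $\Psi$}

Let $\varphi$ be the standard normal density and $B$ a Brownian motion.
It\^o's formula for the martingale $H(B_r/\sqrt{1-r})$ gives, with $t=z\sqrt{r/(1-r)}$,
\[
\Psi'(r)=\frac1{2(1-r)}\,\E\frac{\varphi(t)^2}{H(t)H(-t)}=\frac{\E\,\omega(\sqrt r\,z)}{2\sqrt{2\pi(1-r)}}\,,\qquad
\omega(u)=\frac{\varphi(u)}{H(u)}+\frac{\varphi(u)}{H(-u)}\,.
\]
The Gaussian hazard rate is convex \cite{sampford}, so $\omega$ increases with $|u|$.
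Hence $\Psi$ is increasing and convex.
Comparing a square with its circumscribed disc gives $4H(t)H(-t)\ge e^{-t^2}$.
Therefore
\begin{equation}\label{eq:Psi}
\frac1{\pi\sqrt{1-r}}\le\Psi'(r)\le\frac1{\pi(1-r)}\,.
\end{equation}
Also $\Psi(\rho(q))\le q^2\log2$ and $J(q)\ge q^2/4$, so $0<\alpha_*<\infty$.

\subsection{Results}

Suppose that $\xi'(1)\le2\xi''(0)$.
Then $\rho'(q)\le\rho''(0)\,q(1+q)$.
Since $\rho(q)\le q^2$ and $J'(q)=q/(2(1-q))$, Eq.~\eqref{eq:Psi} gives $(\Psi\circ\rho)'\le(2\rho''(0)/\pi)J'$, with asymptotic equality as $q\to0$.
Thus
\[
\alpha_*=\frac{\pi\,\xi(1)}{2\,\xi''(0)}\,,
\]
which is the local stability threshold of \cite{NO}.
The condition holds for $x^2$, where $\xi(q)=2q^2$, and for ReLU, where $\xi''(q)=1/(2\pi\sqrt{1-q^2})$.

For erf, $\xi(q)=\frac2\pi(\arcsin\frac{2q}3-\frac{2q}3)$.
At $q=3/4$ we have $J(q)<0.3182$ and $\rho(q)>0.374$.
By \eqref{eq:Psi}, $\Psi(\rho(q))\ge\frac2\pi(1-\sqrt{1-\rho(q)})>0.1329$, and so $\alpha_*<2.4$.

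For ReLU, $(\xi'')^{-1/2}$ is concave and decreasing, and it minimizes the integrand of \eqref{eq:E0} pointwise.
Hence $E_0=(2\pi)^{-1/2}\int_0^1(1-q^2)^{-1/4}dq$.
Table~\ref{tab} collects these values.

\begin{table}[ht]
\centering
\caption{Predictions of \cite{NO} and the values proved here.}\label{tab}
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{Transition point at $\kappa=0$}&\multicolumn{2}{c}{$\lim_{\kappa\to\infty}\kappa^2\alpha_c$}\\
Activation&Predicted&Proved&RS prediction&Proved\\ \hline\hline
ReLU&$0.897$&$\pi(\pi-2)/4\approx0.897$&$0.25$&$\approx0.228$\\
erf&$4.142$&$<2.4$&$\xi'(1)\approx0.145$&$E_0^2<\xi'(1)$\\
quadratic&$0.785$&$\pi/4\approx0.785$&$4$&$4$\\ \hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

\subsection{Summary of results}

For non-affine activations satisfying \eqref{eq:g}, we have found the exact range of loads on which the PS value gives the zero-margin free entropy of the wide FCM.
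On this range we have proved the division of labor for Lipschitz activations with $g_1\ne0$.
We have also bounded the capacity at every positive margin by an expression that is exact to leading order at large margin.
For erf, the PS value fails well before the predicted transition point $4.142$ and the predicted spinodal point $3.949$.

\subsection{Perspectives}

We identify the PS phase by its free entropy and do not determine the overlap distribution of two solutions.
The value of the free entropy above $\alpha_*$ and the transition point at positive margin are not determined here either.

We do not obtain the exact capacity at a fixed margin.
In particular, Theorem~\ref{thm:cap}(c) concerns only the volume inside $\cW$, and we make no claim that the unrestricted capacity is finite at $\kappa=0$.
A full-RSB formula like that of \cite{annesi}, with $\tilde g$ in place of $g$, is a natural candidate for the free entropy on $\cW$.

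\begin{thebibliography}{99}\small
\bibitem{gardner} E.~Gardner, J. Phys. A 21, 257 (1988).
\bibitem{NO} S.~Nishiyama and M.~Ohzeki, Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions, arXiv:2404.13404.
\bibitem{barkai} E.~Barkai, D.~Hansel, and H.~Sompolinsky, Phys. Rev. A 45, 4146 (1992).
\bibitem{engel} A.~Engel, H.~M.~K\"ohler, F.~Tschepke, H.~Vollmayr, and A.~Zippelius, Phys. Rev. A 45, 7590 (1992).
\bibitem{baldassi} C.~Baldassi, E.~M.~Malatesta, and R.~Zecchina, Phys. Rev. Lett. 123, 170602 (2019).
\bibitem{zavatone} J.~A.~Zavatone-Veth and C.~Pehlevan, Phys. Rev. E 103, L020301 (2021).
\bibitem{annesi} B.~L.~Annesi, E.~M.~Malatesta, and F.~Zamponi, arXiv:2410.06717.
\bibitem{stojnic} M.~Stojnic, arXiv:2402.05696 and arXiv:2402.05719.
\bibitem{baum} E.~B.~Baum, J. Complexity 4, 193 (1988).
\bibitem{bubeck} S.~Bubeck, R.~Eldan, Y.~T.~Lee, and D.~Mikulincer, arXiv:2006.02855.
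\bibitem{madden} L.~Madden and C.~Thrampoulidis, arXiv:2308.02001.
\bibitem{MZ} A.~Montanari and K.~Zhou, Overparametrized linear dimensionality reductions, arXiv:2206.06526.
\bibitem{aubin} B.~Aubin, A.~Maillard, J.~Barbier, F.~Krzakala, N.~Macris, and L.~Zdeborov\'a, arXiv:1806.05451.
\bibitem{barbierwide} J.~Barbier, F.~Camilli, M.-T.~Nguyen, M.~Pastore, and R.~Skerk, arXiv:2501.18530.
\bibitem{BM} J.~Barbier and N.~Macris, Probab. Theory Relat. Fields 174, 1133 (2019).
\bibitem{glm} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, PNAS 116, 5451 (2019).
\bibitem{KZ} F.~Krzakala and L.~Zdeborov\'a, Phys. Rev. Lett. 102, 238701 (2009).
\bibitem{CKPZ} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins, and L.~Zdeborov\'a, Adv. Math. 333, 694 (2018).
\bibitem{AMS} A.~El Alaoui, A.~Montanari, and M.~Sellke, Shattering in pure spherical spin glasses (2023).
\bibitem{HS} B.~Huang and M.~Sellke, A constructive proof of the spherical Parisi formula, arXiv:2311.15495.
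\bibitem{MU} A.~Montanari and P.~Urbani, Dynamical decoupling of generalization and overfitting in large two-layer networks (2025).
\bibitem{talagrandbook} M.~Talagrand, \emph{Mean Field Models for Spin Glasses} (Springer, 2011).
\bibitem{NS} S.~Nakajima and N.~Sun, Sharp threshold sequence and universality for Ising perceptron models, SODA (2023).
\bibitem{CS} W.-K.~Chen and A.~Sen, Commun. Math. Phys. 350, 129 (2017).
\bibitem{JT} A.~Jagannath and I.~Tobasco, Commun. Math. Phys. 352, 979 (2017).
\bibitem{sampford} M.~R.~Sampford, Ann. Math. Statist. 24, 130 (1953).
\bibitem{tal06} M.~Talagrand, Probab. Theory Relat. Fields 134, 339 (2006).
\bibitem{chen13} W.-K.~Chen, Electron. J. Probab. 18, no.~94 (2013).
\bibitem{NP} I.~Nourdin and G.~Peccati, \emph{Normal Approximations with Malliavin Calculus} (Cambridge, 2012).
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing} (Birkh\"auser, 2013).
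\bibitem{gordon} Y.~Gordon, Israel J. Math. 50, 265 (1985).
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Details of the proofs}\label{app}

We always take $K$ large, and $N$ large given $K$.
Positive constants $c,C$ may change from line to line but never depend on $K$ or $N$.
We write $R=WW^\T$ for the Gram matrix and $\bar W=R^{-1/2}W$, which has orthonormal rows.
The symbol $\circ$ denotes the entrywise product, and $t_-=\max(-t,0)$.
By \eqref{eq:g},
\begin{equation}\label{eq:lip}
|s(h)-s(h')|\le L\big(1+(|h|+|h'|)/\sqrt K\big)|h-h'|\,.
\end{equation}

\subsection{Standard tools and Gaussian equivalence}

Let $\cH$ be the centered Gaussian process on $S^{N-1}$ with covariance $\xi(w\cdot w')$.
We use four known facts.

\smallskip\noindent\textbf{(F1) Chaining.}
Let $f_\theta(x,y)$ be indexed by a subset of the ball of radius $2$ in $\R^{2N}$, with subexponential norms $\|f_\theta-f_{\theta'}\|_{\psi_1}\le C|\theta-\theta'|^{1/2}$.
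Put $\mathbb G_\theta=\sum_\mu(f_\theta(x^\mu,y^\mu)-\E f_\theta)$.
For $P\ge N$ and fixed $r>0$, Bernstein's inequality on dyadic nets gives
\[
\sup_{|\theta-\theta'|\le r}|\mathbb G_\theta-\mathbb G_{\theta'}|\le Cr^{1/3}\sqrt{NP}\,,
\]
in expectation and with probability $1-o_N(1)$.
In the same sense, $\sup_{|w-w'|\le r}|\cH(w)-\cH(w')|\le Cr^{1/3}\sqrt N$.

\smallskip\noindent\textbf{(F2) The RS bound} \cite{tal06,chen13}.
Let $\cH_\zeta$ be centered Gaussian with covariance $N\zeta(w\cdot w')$, where $\zeta$ is a power series with nonnegative coefficients and $\zeta'(1)<\infty$.
For $0\le t<1$,
\[
\limsup_N\frac1N\E\log\int e^{\cH_\zeta(w)}dw\le\frac12\Big(\zeta(1)-\zeta(t)+\frac t{1-t}+\log(1-t)\Big)\,,
\]
where $dw$ is the uniform probability measure.

\smallskip\noindent\textbf{(F3) Ground states.}
We have $N^{-1/2}\E\max\cH\to E_0$ \cite{CS,JT}.
Since $\xi'(0)=0$, the following holds with probability $1-o_N(1)$ for any fixed $M$ and $\eta>0$ \cite[Corollary 1.7 and Remark 1.8]{HS}.
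There are $M$ unit vectors with pairwise inner products in $[-\eta,\eta]$ at which $\cH\ge(E_0-\eta)\sqrt N$.

The cited forms of (F2) and (F3) cover polynomials, and they extend by truncation.
By the Sudakov--Fernique inequality, the part of $\cH$ of degree greater than $d$ has expected maximum at most $(N\xi_{>d}'(1))^{1/2}$.
Also, \eqref{eq:E0} is continuous under truncation, because $\int\xi''\phi\ge\phi(0)\xi(1)$ bounds its near-minimizers.

\smallskip\noindent\textbf{(F4) Gram matrices.}
Under $\vol$, the matrix $R$ has density $e^{o(N)}(\det R)^{(N-K-1)/2}$ on the correlation matrices.

The conditions defining $\cW$ hold in a neighborhood of $R=(1+1/K)I-vv^\T/K$, whose determinant is at least $1/K$.
Hence $\vol(\cW)=e^{-o(n)}$.

\smallskip
Next, put $G(W)=K^{-1/2}\sum_kv_k\cH(w_k)$.
The processes $G(W)$ and $\tilde s(Wx)$ are centered and have the same covariance,
\[
\Gamma(W,W')=\frac1K\sum_{k,l}v_kv_l\,\xi(w_k\cdot w_l')\,.
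\]
On $\cU$ we have $\|R^{\circ j}\|_{\rm op}\le3$ for all $j\ge1$, and $\Gamma(W,W)=\xi(1)+O(1/K)$.

\begin{lemma}\label{lem:clt}
Fix $\ell$.
As $K\to\infty$, the bounded Lipschitz distance between the laws of $(\tilde s(W^ix))_{i\le\ell}$ and $(G(W^i))_{i\le\ell}$ tends to zero, uniformly in $N$ and in $W^1,\dots,W^\ell\in\cU$.
\end{lemma}

\begin{proof}
The component of $\tilde s(Wx)$ in the $p$th Wiener chaos has kernel proportional to $f_p=K^{-1/2}\sum_kv_kw_k^{\otimes p}$, and its variance is $g_p^2|f_p|^2\le3g_p^2$.
We may therefore keep only finitely many $p\ge2$.
For $0<j<p$, view $f_p$ as the matrix $K^{-1/2}A_j^\T\mathrm{diag}(v)A_{p-j}$, where $A_j$ has rows $w_k^{\otimes j}$.
Since $A_jA_j^\T=R^{\circ j}$, this matrix has operator norm at most $3/\sqrt K$.
So every nontrivial contraction of $f_p$ with itself is $O(K^{-1/2})$.
Multiple Wiener integrals with vanishing contractions and converging covariances converge jointly to a Gaussian vector \cite[Theorems 5.2.7 and 6.2.3]{NP}.
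Passing to subsequences gives the uniform statement.
\end{proof}

We now replace the constraints by penalties.
Define
\[
S_\mu=\{W:\ |Wx^\mu|\le3\sqrt K,\ y^\mu s(Wx^\mu)>\kappa+1/K\}\,,\qquad
Z^\beta=\int_{\cW}e^{-\beta\,\#\{\mu:\,W\notin S_\mu\}}\,d\vol\,.
\]
Define $Z_G^\beta$ in the same way from the sets $\{G_\mu(W)>\kappa\}$, where the $G_\mu$ come from independent copies $\cH_\mu$ of $\cH$.
For fixed $\beta$,
\begin{equation}\label{eq:equiv}
\E\log Z^\beta=\E\log Z_G^\beta+o(n)\,.
\end{equation}
To see this, exchange the constraints one at a time.
Given the Gibbs measure $\nu$ of the others, constraint $\mu$ contributes $\log(e^{-\beta}+(1-e^{-\beta})\nu(S_\mu))$.
Approximate this uniformly by a polynomial in $\nu(S_\mu)$.
The moments of $\nu(S_\mu)$ agree with their Gaussian counterparts up to $o(1)$, by Lemma~\ref{lem:clt}, by \eqref{eq:split}, and because $|m|^2\le2/K$.
The same proof applies when $S_\mu$ is replaced by $\{y^\mu s(Wx^\mu)>\kappa\}$.

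\subsection{The teacher-student formula}

We recall the standard filtering identities for a Gaussian channel.
A bounded random vector $a$ in a Hilbert space is \emph{observed for time $t$} if one sees $(t'a+B_{t'})_{t'\le t}$, where $B$ is a cylindrical Brownian motion.
Write $\ev\cdot$ for posterior averages, possibly given other data too.
The mean $\ev a$ is a martingale, and $\frac d{dt}\E|\ev a|^2=\E\|\Cov a\|_{\rm HS}^2$ for the posterior covariance.
The log-likelihood ratio against pure noise is $\frac12\int|\ev a|^2dt$ plus a martingale with quadratic variation $\int|\ev a|^2dt$.
Its mean is the relative entropy, which equals $\frac t2\E|a|^2$ minus the mutual information.

Suppose that $|a|=1$, and let $a^1,a^2$ be independent posterior samples.
The posterior variance of $a^1\cdot a^2$ is at most $3\|\Cov a\|_{\rm HS}$.
So, for observation time $N\lambda$ or $n\lambda$ and fixed $\Lambda$,
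\begin{equation}\label{eq:thermal}
\int_0^\Lambda\E\big\langle\big|a^1\cdot a^2-|\ev a|^2\big|\big\rangle\,d\lambda=o_N(1)\,.
\end{equation}

We work in the Gaussian $L^2$ space of functions of $x$.
Let $\psi(w)$ be the function $\tilde g(w\cdot x)/\sqrt{\xi(1)}$, and let $\Phi(W)=K^{-1/2}\sum_kv_k\psi(w_k)$.
Then $\psi(w)\cdot\psi(w')=\rho(w\cdot w')$ and $|\Phi(W^*)|=1$.

\begin{lemma}\label{lem:channel}
Let $D(0,\lambda)$ be the relative entropy against pure noise when $\Phi(W^*)$ is observed for time $n\lambda$.
Locally uniformly in $\lambda$,
\[
n^{-1}D(0,\lambda)=\max_{0\le q<1}\{\lambda\rho(q)/2-J(q)\}+o_N(1)\,.
\]
\end{lemma}

\begin{proof}
Both sides are Lipschitz in $\lambda$, so we fix $\lambda$.
Splitting the noise into two independent parts shows that the mutual informations for coupled signals $a,a'$, observed for time $t$, satisfy
\[
I(a')\le\frac{I(a)}{1-\theta}+\frac{t\,\E|a-a'|^2}{2\theta}\qquad(0<\theta<1)\,.
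\]
Couple $W$ with $\bar W$.
At a cost of $o(N)$, we may then replace the law of $W^*$ by $\vol$, or by $\vol$ conditioned on the likely event $\max_{k\ne l}|w_k\cdot w_l|\le N^{-1/4}$.

\emph{Lower bound.}
Use the prior $\vol$.
By independence, the information about $W$ is at most the sum over $k$ of the information about $w_k$ given the other rows.
Hence $D(0,\lambda)\ge KD_1(\lambda,0)-o(N)$.
Here $D_1(t,h)$ is the relative entropy when $\psi(w)$ is observed for time $Nt$ and $w$ for time $Nh$, for one uniform vector $w$.

Fix $q$ and follow the path $h=b+(\lambda-t)\rho'(q)$.
Along it,
\[
\frac{d}{dt}D_1=\frac N2\E\ev{\rho(w^1\cdot w^2)-\rho'(q)\,w^1\cdot w^2}\,.
\]
After averaging over $b\in[0,b_0]$, Eq.~\eqref{eq:thermal} lets us replace $w^1\cdot w^2$ by $|\ev w|^2\in[0,1]$.
Since $\rho$ is convex on $[0,1]$, the derivative is then at least $\frac N2(\rho(q)-q\rho'(q))$.
The capacity bound for the Gaussian channel gives
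$D_1(0,h)\ge\frac N2(h-\log(1+h))\ge N(qh/2-J(q))$.
Letting $b_0\to0$, we obtain $D_1(\lambda,0)\ge N(\lambda\rho(q)/2-J(q))-o(N)$.

\emph{Upper bound.}
Use the conditioned prior, on which $|\Phi|^2=1+o_N(1)$.
Let $a(w)$ be the projection of $w$ onto the row space of the teacher.
Since $\sum_l|b_l|^p\le|b|^p$ for $p\ge2$, we have $\sum_l|\rho(w\cdot w_l^*)|\le\rho(|a(w)|)+o_N(1)$.
The likelihood ratio is therefore at most
\[
e^{o(N)}\prod_{k=1}^K\int\exp\Big(v_k\sqrt{N\lambda/\xi(1)}\,\cH(w)+N\lambda\rho(|a(w)|)-N\lambda/2\Big)dw\,,
\]
with $\cH$ independent of the teacher.

Divide the $K$-dimensional range of $a(w)$ into finitely many small cells.
By (F1) and Gaussian concentration, it suffices to bound the contribution of a fixed value of $a(w)$, of norm $q$ say.
Its entropy per coordinate is $\frac12\log(1-q^2)$.
On the remaining sphere, apply (F2) with $\zeta(t)=\lambda\rho(q^2+(1-q^2)t)$ at $t=q/(1+q)$, where $\zeta(t)=\lambda\rho(q)$.
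The total is
\[
\tfrac12\log(1-q^2)+\tfrac12\big(\lambda-\lambda\rho(q)+q-\log(1+q)\big)+\lambda\rho(q)-\tfrac\lambda2=\tfrac\lambda2\rho(q)-J(q)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ts}]
Flip each label independently with a small probability $\delta$.
This changes the relative entropy by at most $Ph_2(\delta)$.
Let $\mathcal L(p,\lambda)$ be the likelihood ratio for $p$ such examples together with an observation of $\Phi(W^*)$ for time $n\lambda$.
Put
\[
D(p,\lambda)=\E\log\mathcal L\,,\quad Q_\lambda=|\ev\Phi|^2\,,\quad r(p,\lambda)=\E Q_\lambda\,,\quad e(p,\lambda)=\E\ev{|\Phi^1\cdot\Phi^2-r(p,\lambda)|}\,.
\]
Then $\partial_\lambda D=nr/2$, and $r\in[0,1]$ is nondecreasing in $\lambda$.

\emph{Step 1: $\int_0^\Lambda e(p,\lambda)\,d\lambda=o_N(1)$, uniformly in $p\le P$.}
By rotation invariance, the conditional law of $\log\mathcal L$ does not depend on $W^*$.
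One example changes $\log\mathcal L$ by at most $\log(1/\delta)$, and $\log\mathcal L$ is $\sqrt{n\lambda}$-Lipschitz in the standardized noise.
Its variance is thus $O(n)$.
By the martingale representation, $b^{-1}\int_\lambda^{\lambda+b}Q_{\lambda'}d\lambda'$ has variance $o_N(1)$ for fixed $b$.
Since $\ev\Phi$ is a martingale, this average differs from $Q_\lambda$ by at most $2(r(p,\lambda+b)-r(p,\lambda))^{1/2}$ in $L^1$.
That bound has integral $O(\sqrt b)$ over $[0,\Lambda]$.
Let $b\to0$ and add \eqref{eq:thermal}.

\emph{Step 2: adding an example.}
We have $D(p+1,\lambda)-D(p,\lambda)=\log2-\E h_2(\delta+(1-2\delta)\pi)$, where $\pi=\ev{\mathbf 1\{\tilde s(Wx)>0\}}$ for a new input $x$.
By Lemma~\ref{lem:clt}, the moments of $\pi$ are, up to $o(1)$, averages of Gaussian orthant probabilities with correlations $\Phi^i\cdot\Phi^j$.
These probabilities are continuous in the correlations.
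When all correlations equal $r$, they are the moments of $H(z\sqrt{r/(1-r)})$.

Fix $\eta>0$, and let $\bar\Psi$ be a convex nondecreasing polynomial on $[0,1]$ within $\eta$ of $\Psi$.
Polynomial approximation of $h_2$ gives
\[
|D(p+1,\lambda)-D(p,\lambda)-\bar\Psi(r(p,\lambda))|\le h_2(\delta)+2\eta+C_\eta\,e(p,\lambda)+o(1)\,.
\]

\emph{Step 3: interpolation.}
Start from $\lambda_P=b\in[0,b_0]$ and define, for $p=P-1,\dots,0$,
\[
r_p=r(p,\lambda_{p+1})\,,\qquad\lambda_p=\lambda_{p+1}+2\gamma_p/n\,.
\]
We take either a constant $\gamma_p\ge0$ or $\gamma_p=\bar\Psi'(r_p)$.
In both cases $\lambda_p$ is bounded, and $b\mapsto\lambda_p$ increases with slope at least one.
So the average of $e(p,\lambda_{p+1})$ over $b$ is $o_N(1)$ by Step 1.
Moreover,
\[
0\le D(p,\lambda_p)-D(p,\lambda_{p+1})-\gamma_pr_p\le C\big(r(p,\lambda_{p+1}+C/n)-r_p\big)\,,
\]
and the right side also has average $o_N(1)$.
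We sum the increments $D(p+1,\lambda_{p+1})-D(p,\lambda_p)$, apply Lemma~\ref{lem:channel} at $\lambda_0$, and use $|D(P,b)-D(P,0)|\le nb/2$.
This gives
\[
\frac{D(P,0)}n=\max_q\Big\{\frac1n\sum_{p<P}\big[\bar\Psi(r_p)+\gamma_p(\rho(q)-r_p)\big]-J(q)\Big\}+\text{error}\,,
\]
where the average absolute error is at most $b_0+\alpha(h_2(\delta)+2\eta)+o(1)$.

If $\gamma_p=\bar\Psi'(r_p)$, convexity shows that each bracket is at most $\bar\Psi(\rho(q))$, for every $q$.
If $\gamma_p=\bar\Psi'(\rho(q_0))$, each bracket at $q=q_0$ is at least $\bar\Psi(\rho(q_0))$.
Letting $b_0,\eta,\delta\to0$ proves both inequalities.
\end{proof}

\subsection{From penalties to hard constraints}

The goal of this subsection is the following.

\begin{proposition}\label{prop:hard}
For each $A>0$ there are $c,C>0$, depending only on $g$ and $A$, with this property.
If $\beta\ge C(1+\kappa)^2$, $\alpha e^{-c\beta}\le1$ and $\E\log Z^\beta\ge-(A+o(1))n$, then whp
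\[
\log Z_\kappa\ge-(A+\alpha e^{-c\beta}+o(1))n\,.
\]
\end{proposition}

We first show that a new constraint rarely removes almost all of a well-spread measure.

\begin{lemma}\label{lem:fd}
Let $R$ be the Gram matrix of some $W\in\cU$.
Let $h=a+\zeta$, where $a$ and $\zeta$ are independent centered Gaussian vectors with covariances $R-\Sigma$ and $\Sigma$, and $\tr\Sigma\ge\theta K$ for some $\theta>0$.
For $y=\pm1$, put $p(a)=\Pp_\zeta(|h|\le3\sqrt K,\ ys(h)>\kappa+1)$.
There are $c,C$, depending only on $g$ and $\theta$, such that
\[
\Pp(p(a)<e^{-t})\le e^{-ct}\qquad\text{for }C(1+\kappa)^2\le t\le cK\,.
\]
\end{lemma}

\begin{proof}
Replacing $v$ by $yv$, assume $y=1$.
Let $\hat s$ be $s$ composed with the projection onto the ball of radius $3\sqrt K$.
By \eqref{eq:lip}, $\hat s$ is $7L$-Lipschitz.
Gaussian concentration gives $\Pp(|h|>2\sqrt K)\le e^{-K/6}$.

Since $g'$ is not constant, there is a smooth $\chi$, with $\chi$ and $\chi'$ bounded, such that $\E\chi(z)=0$ and $\E\chi(z)g'(z)=1$.
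Consider the shift $u=\tau K^{-1/2}U$, where $U=\Sigma(v\circ\chi(h))$.
Each $U_k$ is a centered $C$-Lipschitz function of $h$, so it has bounded moments of every order.
By \eqref{eq:g}, almost everywhere differentiability and dominated convergence,
\[
\eps^{-1}\E|g(h_k+\eps U_k)-g(h_k)-\eps U_kg'(h_k)|\to0\qquad(\eps\to0)\,.
\]
The convergence is uniform in $k,K,R,\Sigma$, as one sees by truncating $U_k$.
For $k\ne l$, the Hermite expansion gives $|\E g'(h_k)\chi(h_l)|\le C/K$.
Also $\sum_{k,l}|\Sigma_{kl}|\le3K^{3/2}$.
Hence, for $0\le\tau\le c\sqrt K$,
\[
\E s(h+u)\ge\frac\tau K\sum_{k,l}v_kv_l\Sigma_{kl}\,\E g'(h_k)\chi(h_l)-\frac{\theta\tau}4\ge\frac{\theta\tau}2\,.
\]
Since $|u|\le\sqrt K$, it follows that $\E\hat s(h+u)\ge\theta\tau/2-1$.

Write $\zeta=\Sigma^{1/2}z$ with $z$ standard in $\R^K$, and fix $a$.
The shift is induced by $z\mapsto z+d(z)$, where $d=\tau K^{-1/2}\Sigma^{1/2}(v\circ\chi(h))$.
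The Jacobian $\nabla d$ is symmetric, with norm at most $C\tau/\sqrt K\le1/2$.
So the shifted law has relative entropy
\[
\E_z\big[\tfrac12|d|^2+\tr\nabla d-\log\det(I+\nabla d)\big]\le C\tau^2\,.
\]
Let $\Lambda(a)=b^{-1}\log\E_\zeta e^{b\hat s(h)}$.
The Gibbs variational principle, with $\tau$ a small multiple of $b$, gives $\E\Lambda\ge c_1b-1$ for $0<b\le c\sqrt K$.

Take $b\ge C(1+\kappa)$.
Since $\Lambda$ is $7L$-Lipschitz, $\Lambda(a)\ge\kappa+2$ outside an event of probability $e^{-cb^2}$.
Gaussian concentration also gives $\E_\zeta e^{2b\hat s}\le e^{C_1b^2}(\E_\zeta e^{b\hat s})^2$.
By the Paley--Zygmund inequality, $\Pp_\zeta(\hat s>\kappa+1)\ge\frac14e^{-C_1b^2}$ whenever $\Lambda(a)\ge\kappa+2$.
Finally, $\Pp_\zeta(|h|>3\sqrt K)\le e^{-K/12}$ outside an event of probability $e^{-K/12}$.
Choose $C_1b^2=t/2$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $\nu$ be a probability measure on $\cW$ with $d\nu/d\vol\le e^{An}$, independent of pattern $\mu$.
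There are $c,C$, depending only on $g$ and $A$, such that
$\Pp(\nu(S_\mu)<e^{-t})\le e^{-ct}$ for $C(1+\kappa)^2\le t\le cK$.
\end{lemma}

\begin{proof}
Sample $W^1,\dots,W^M$ independently from $\nu$, with $M=\lfloor e^t/2\rfloor$.
Let $\Pi_i$ project onto the span of the rows of $W^1,\dots,W^{i-1}$, and put $\Sigma_i=W^i(I-\Pi_i)(W^i)^\T$.
If $\tr\Sigma_i<\theta K$, then at least half of the rows of $W^i$ lie within $\sqrt{2\theta}$ of a given subspace of dimension at most $MK$.
The set of such matrices has volume at most $(2\theta)^{n/4}e^{o(N)}$.
So for small $\theta=\theta(A)$, with probability $1-o_N(1)$ we have $\tr\Sigma_i\ge\theta K$ for all $i$.

Fix such samples and the label $y^\mu$, and let $p_i=\Pp(W^i\in S_\mu\mid\Pi_ix^\mu)$.
Lemma~\ref{lem:fd} gives $\Pp(p_i<e^{-t/2})\le e^{-ct/2}$.
By Markov's inequality, $\sum_ip_i\ge Me^{-t/2}/2$ with probability at least $1-2e^{-ct/2}$.
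The products $\prod_{i\le j}e^{p_i}\mathbf 1\{W^i\notin S_\mu\}$ form a supermartingale.
Therefore
\[
\tfrac12\Pp(\nu(S_\mu)<e^{-t})\le\Pp(W^i\notin S_\mu\text{ for all }i)\le2e^{-ct/2}+\exp(-Me^{-t/2}/2)+o_N(1)\,.
\]
Adjusting the constants completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
\emph{Step 1: raising the penalty.}
Use Lemma~\ref{lem:one} with $A+3$, and let $T=cK$ be the upper end of its range.
Let $Z^{(j)}$ be the partition function with penalty $T$ for the first $j$ patterns and $\beta$ for the others.

Suppose that $\E\log Z^{(j)}\ge-(A+2)n$.
By bounded differences, $Z^{(j)}\ge e^{-(A+3)n}$ with probability $1-o_N(1)$, uniformly in $j$.
Removing a pattern only increases the partition function.
So, with that probability, Lemma~\ref{lem:one} applies to the Gibbs measure $\nu$ without pattern $j+1$.
With $\pi=\nu(S_{j+1})$,
\begin{align*}
\E\log\frac{Z^{(j)}}{Z^{(j+1)}}&=\E\log\frac{\pi+(1-\pi)e^{-\beta}}{\pi+(1-\pi)e^{-T}}\\
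&\le e^{-\beta/2}+\E\big[\min(T,-\log\pi);\ \pi<e^{-\beta/2}\big]\le e^{-c\beta}\,.
\end{align*}
Since $Pe^{-c\beta}\le n$, the supposition holds for all $j$ by induction.
Thus $\log Z^{(P)}\ge-(A+\alpha e^{-c\beta}+o(1))n$ whp.

Now let $\ev\cdot$ be the Gibbs average for $Z^{(P)}$, let $\nu$ omit pattern $\mu$, and put $\pi=\nu(S_\mu)$.
By Cauchy--Schwarz and Lemma~\ref{lem:one} at $t=T/2$,
\[
\E\ev{(1+|Wx^\mu|^2)\mathbf 1\{W\notin S_\mu\}}\le\E\Big[\min(1,e^{-T}/\pi)\int(1+|Wx^\mu|^2)\,d\nu\Big]\le e^{-cK}\,.
\]
By Markov's inequality, with a smaller $c$, the set
\[
\mathcal A=\Big\{W\in\cW:\ \sum_{\mu:\,W\notin S_\mu}(1+|Wx^\mu|^2)\le e^{-cK}N\Big\}
\]
whp has Gibbs measure at least $1/2$.
Then $\vol(\mathcal A)\ge Z^{(P)}/2$.
It remains to show that $Z_\kappa\ge e^{-3N}\vol(\mathcal A)$ whp.

\emph{Step 2: repairing the remaining patterns.}
With probability $1-o_N(1)$, all inputs satisfy $|x^\mu|\le2\sqrt N$ and $X$ has the robust null space property \cite[Theorems 6.13 and 9.2]{FR}:
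\begin{equation}\label{eq:nsp}
|b_B|\le CN^{-1/2}\big(|X^\T b|+\sqrt K\|b\|_1\big)\quad\text{for all }b\in\R^P\text{ and }|B|\le N/K\,.
\end{equation}
Here $b_B$ is the restriction of $b$ to the index set $B$.

Fix $a_+,a_-$ with $g(a_+)>g(a_-)$, and let $W\in\mathcal A$.
Define targets $h^\mu\in\R^K$ by $h^\mu=Wx^\mu$ if $W\in S_\mu$, and by $h_k^\mu=a_{y^\mu v_k}$ otherwise.
Every target has $|h^\mu|\le C\sqrt K$ and $y^\mu s(h^\mu)>\kappa+1/K$.
By \eqref{eq:lip}, $W'$ is a solution if $|w_k'\cdot x^\mu-h_k^\mu|\le K^{-2}$ for all $k$ and $\mu$.

For each $k$, the vector $f=(h^\mu_k-w_k\cdot x^\mu)_\mu$ has at most $N/K$ nonzero entries, and $|f|^2\le Ce^{-cK}N$.
By \eqref{eq:nsp}, $b\cdot f\le K^{-6}(|X^\T b|+\|b\|_1)$ for all $b$.
By convex separation, there is $d_k\in\R^N$ with $|d_k|\le K^{-6}$ and $\|Xd_k-f\|_\infty\le K^{-6}$.

\emph{Step 3: volume.}
Let $w_k'=(w_k+\zeta_k)/|w_k+\zeta_k|$, with independent $\zeta_k\sim\mathsf N(0,K^{-10}I/N)$.
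This Markov kernel preserves $\vol$, by rotation invariance.
Put $\mathcal C=\{\zeta:|\zeta|\le K^{-3},\ \|X\zeta\|_\infty\le K^{-3}\}$.
By \v Sid\'ak's inequality,
\[
\Pp(\zeta_k\in\mathcal C)\ge(1-2e^{-K^4/8})^P-e^{-N}\ge e^{-2N/K}\,.
\]
Since $\mathcal C$ is symmetric, $\Pp(\zeta_k\in d_k+\mathcal C)\ge e^{-NK^{10}|d_k|^2/2}\,\Pp(\zeta_k\in\mathcal C)\ge e^{-3N/K}$.
If $\zeta_k\in d_k+\mathcal C$ for all $k$, then $|w_k'\cdot x^\mu-h_k^\mu|\le CK^{-5/2}$, so $W'$ is a solution.
Thus the kernel sends each point of $\mathcal A$ to a solution with probability at least $e^{-3N}$, as required.
\end{proof}

\subsection{The free entropy below the transition}

\begin{proof}[Proof of Theorem~\ref{thm:ps}(a)]
The upper bound follows from $\E Z_0\le2^{-P}$.

For the lower bound, draw $W$ from $\vol(\cdot\mid\cW)$ and set $y^\mu=\sgn\tilde s(\bar Wx^\mu)$.
Denote this law by $\Pp'$.
The frame $\bar W$ is uniform, and $\Delta(\alpha)=0$.
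By Proposition~\ref{prop:ts}, the relative entropy $D$ of the data under $\Pp'$ with respect to random labels is $o(n)$.

On $\cU$, each row of $R^{1/2}-I$ is no longer than the same row of $R-I$.
Hence
\begin{equation}\label{eq:rows}
|(R^{1/2}-I)e_k|\le2/\sqrt K\qquad(k\le K)\,.
\end{equation}
Since $W\bar W^\T=R^{1/2}$, this gives $\Gamma(W,\bar W)=\xi(1)+o(1)$.
By \eqref{eq:split}, $\E_x(s(Wx)-\tilde s(\bar Wx))^2=o(1)$ on $\cW$.
Together with Lemma~\ref{lem:clt}, this shows that $\Pp'(W\notin S_\mu)=o(1)$.

The posterior law of $W$ has mean relative entropy at most $P\log2$ from its prior.
Using it in the Gibbs variational principle, we obtain
\[
\E'\log Z^\beta\ge\log\vol(\cW)-P\log2-\beta P\,\Pp'(W\notin S_1)=-P\log2-o(n)\,.
\]
Under random labels, $\log Z^\beta$ is a function of $P$ independent patterns with differences bounded by $\beta$.
The entropy inequality then gives $|\E'\log Z^\beta-\E\log Z^\beta|\le\beta\sqrt{PD/2}=o(n)$.
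Apply Proposition~\ref{prop:hard} with $A=\alpha\log2$, and let $\beta\to\infty$.
\end{proof}

\subsection{The free entropy above the transition and the division of labor}

\begin{proof}[Proof of Theorem~\ref{thm:ps}(b) and (c)]
Let $\cV$ be the set of all weights in case (b), and $\{|m|^2\ge\eta\}$ in case (c).
In view of (a), we must find $c>0$ such that $Z_0(\cV)\le2^{-P}e^{-cn}$ whp.

Suppose that there is none.
Then there are widths $K\to\infty$ and numbers $\eps=\eps_K\to0$ such that, for each of these $K$, the event $Z_0(\cV)\ge2^{1-P}e^{-\eps n}$ has probability bounded away from zero along a sequence $N\to\infty$.
All limits below are taken along these sequences.
By (F4), $\E Z_0(\{\det R<e^{-4\eps K}\})\le2^{-P}e^{-2\eps n+o(N)}$.
So, for each $K$, the event
\[
\mathcal E=\{Z_0(\cV')\ge2^{-P}e^{-\eps n}\}\,,\qquad\cV'=\cV\cap\{\det R\ge e^{-4\eps K}\}\,,
\]
also has probability bounded away from zero.

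Define a law $\Qq$ by conditioning the data on $\mathcal E$ and choosing $W$ uniformly among the solutions in $\cV'$.
A solution determines the labels.
Hence $(W,X)$ has density at most $e^{\eps n}/\Pp(\mathcal E)$ with respect to the \emph{product law}, under which $W\sim\vol$ is independent of $X$.
This gives two rules.
\begin{enumerate}
\item[(Q1)] An event about the data of probability $o_N(1)$ has $\Qq$-probability $o_N(1)$.
\item[(Q2)] For fixed $c>0$, an event about $(W,X)$ of probability at most $2e^{-cn}$ under the product law has $\Qq$-probability $o(1)$.
\end{enumerate}

\emph{Step 1: decomposition of the output.}
The estimates in this step are uniform in $W\in\cV'$.
Since $(\sqrt t-1)^2\le t-1-\log t$ and $\tr R=K$, we have $\|R^{1/2}-I\|_{\rm HS}^2\le4\eps K$.
Let $\Pi$ project $\R^K$ onto the span of $v$, $R^{1/2}v$, and the eigenvectors of $R^{1/2}$ whose eigenvalue differs from $1$ by more than $\eps^{1/4}$.
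Then $\rank\Pi\le2+4\sqrt\eps K=o(K)$.

Put $z=\bar Wx$, which is standard Gaussian, and $h=Wx=R^{1/2}z$.
Define $F=\E_x[s(h)\mid\Pi z]$.
Let $z'$ be obtained from $z$ by resampling $\Pi^\perp z$.
Then
\[
|\E\,\tilde s(z)\tilde s(z')|\le K^{-1}\sum_{k,l}|\xi(\Pi_{kl})|\le\xi(1)\rank\Pi/K=o(1)\,.
\]
So $\E[\tilde s(z)\mid\Pi z]\to0$ in $L^2$.
By Lemma~\ref{lem:clt}, $\tilde s(z)$ and $\tilde s(z')$ are asymptotically independent Gaussians.
Hence the conditional law of $\tilde s(z)$ given $\Pi z$ tends to $\mathsf N(0,\xi(1))$ in probability.

Because $\Pi^\perp v=0$,
\[
\Pi^\perp\nabla_z\big(s(h)-\tilde s(z)\big)=K^{-1/2}\,\Pi^\perp\big[(R^{1/2}-I)(v\circ g'(h))+v\circ(g'(h)-g'(z))\big]\,.
\]
The first term has mean square $O(\sqrt\eps)$.
The second has mean square at most $\frac2K\sum_k(\xi'(1)-\xi'((R^{1/2})_{kk}))=o(1)$.
The Gaussian Poincar\'e inequality in $\Pi^\perp z$ now yields
\begin{equation}\label{eq:dec}
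\E_x\big(s(Wx)-F(x)-\tilde s(\bar Wx)\big)^2=o(1)\,.
\end{equation}

\emph{Step 2: $F$ is small.}
Let $a_k$ be the rows of $R^{1/2}\Pi\bar W$.
Then $\sum_k|a_k|^2\le2\rank\Pi+8\eps K=o(K)$, and
\[
F(x)=\frac1{\sqrt K}\sum_kv_k\,\bar g(a_k,x)\,,\qquad
\bar g(a,x)=\E_{z_0}\,g\big(a\cdot x+\sqrt{1-|a|^2}\,z_0\big)-g_0\,,
\]
with $z_0$ standard normal.
The family $y\bar g(a,x)$ satisfies (F1) and vanishes at $a=0$.
For any fixed $r$, only $o(K)$ of the $a_k$ are longer than $r$.
Therefore
\begin{equation}\label{eq:rad}
\E\sup_{W\in\cV'}\Big|\frac1P\sum_\mu y^\mu F(x^\mu)\Big|\le C(r^{1/3}+o(1))\sqrt{n/P}\,,
\end{equation}
and the left side is $o(1)$ because $r$ is arbitrary.
By the contraction principle and bounded differences, $\sup_W|P^{-1}\sum_\mu y^\mu\tanh F(x^\mu)|=o(1)$ with probability $1-o_N(1)$.

Under $\Qq$ we have $y^\mu=\sgn s(Wx^\mu)$.
By (Q1), (Q2) and Hoeffding's inequality, $\E_x[\sgn s(Wx)\tanh F]\to0$ in $\Qq$-probability.
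By Step 1, this expectation equals
\[
\E_x\big[\big(1-2H(F/\sqrt{\xi(1)})\big)\tanh F\big]+o(1)\,.
\]
The integrand vanishes at $F=0$ and increases strictly with $|F|$.
We conclude that
\begin{equation}\label{eq:Fsmall}
\E_x\min(|F|,1)\to0\quad\text{in $\Qq$-probability.}
\end{equation}

\emph{Step 3: contradiction in case (b).}
Here $\Delta=\Delta(\alpha)>0$.
Let $Y'$ have entries $\sgn\tilde s(\bar Wx^\mu)$.
By \eqref{eq:dec}, \eqref{eq:Fsmall}, Lemma~\ref{lem:clt}, Hoeffding's inequality and (Q2), $Y$ and $Y'$ differ in $o(P)$ places with $\Qq$-probability $1-o(1)$.

Let $\mathcal L_\delta(X,Y)$ be the likelihood ratio of the teacher model with flip probability $\delta$ against random labels.
Then $\mathcal L_\delta\ge(1-\delta)^P\mathcal L_0$.
Fix a small $\delta>0$.
Under the product law, Proposition~\ref{prop:ts} and rotation invariance give $\E[\log\mathcal L_\delta(X,Y')\mid W]\ge n\Delta/2$.
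One example changes $\log\mathcal L_\delta$ by at most $\log(1/\delta)$.
By bounded differences and (Q2), with $\Qq$-probability $1-o(1)$ we have $\log\mathcal L_\delta(X,Y')\ge n\Delta/3$, and hence $\log\mathcal L_\delta(X,Y)\ge n\Delta/4$.
But $\E\mathcal L_\delta=1$ for random labels, so this contradicts Markov's inequality and (Q1).

\emph{Step 4: contradiction in case (c).}
Put $u=\sgn(g_1)\,m/|m|$.
The variable $u\cdot x$ is a function of $\Pi z$, because $R^{1/2}v$ lies in the range of $\Pi$.
For a fresh random pattern $(x,y)$, Eq.~\eqref{eq:split} gives
\[
\E\big[-yF(x)\,(y\,u\cdot x)_-\big]=\tfrac12\E[F(x)\,u\cdot x]=\tfrac12\E[s(Wx)\,u\cdot x]=\tfrac12|g_1||m|\,.
\]
Since $g$ is Lipschitz, the family $y\bar g(a,x)(y\,u\cdot x)_-$, indexed by $(a,u)$, satisfies (F1).
It vanishes at $a=0$.
As in \eqref{eq:rad}, with probability $1-o_N(1)$ every $W\in\cV'$ satisfies
\begin{equation}\label{eq:test}
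\frac1P\sum_\mu(y^\mu F(x^\mu))_-\,(y^\mu u\cdot x^\mu)_-\ge\tfrac12|g_1|\sqrt\eta-o(1)\,.
\end{equation}

On the other hand, $ys>0$ implies $(yF)_-\le\min(|F|,|s-F|)$.
For a solution, the left side of \eqref{eq:test} is therefore at most $P^{-1}\sum_\mu V(x^\mu)$, where $V=\min(|F|,|s-F|)\,|u\cdot x|$.
The function $s(R^{1/2}z)$ is $C$-Lipschitz in $\Pi^\perp z$.
So $s-F$ is subgaussian and $\|V\|_{\psi_1}\le C$.
By \eqref{eq:Fsmall} and uniform integrability, $\E_xV\to0$ in $\Qq$-probability.
By Bernstein's inequality and (Q2), the same holds for $P^{-1}\sum_\mu V(x^\mu)$.
This contradicts \eqref{eq:test} and (Q1).
\end{proof}

\subsection{The storage capacity}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(a)]
We first show that whp
\begin{equation}\label{eq:max}
\max_{w}\Big|\sum_\mu y^\mu\tilde g(w\cdot x^\mu)\Big|\le(E_0+o(1))\sqrt{NP}\,.
\end{equation}
By symmetry we may drop the absolute value.
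Take an $r$-net $\mathcal N$ of size at most $(3/r)^N$.
For fixed $\beta$, put $b=\beta\sqrt{N/P}$ and
\[
\mathcal S=\frac1b\log\sum_{w\in\mathcal N}\exp\Big(b\sum_\mu y^\mu\tilde g(w\cdot x^\mu)\Big)\,.
\]
By (F1), the maximum is whp at most $\mathcal S+Cr^{1/3}\sqrt{NP}$.

Given the Gibbs average $\ev\cdot$ of the other terms, one subexponential term $f$ contributes
\[
b^{-1}\log\ev{e^{bf}}=\ev f+\tfrac b2\big(\ev{f^2}-\ev f^2\big)+O(b^2)
\]
to $\mathcal S$, where the remainder is measured in $L^2$.
The Efron--Stein inequality thus gives $\mathrm{Var}\,\mathcal S=O(P)$.
The processes $y\tilde g(w\cdot x)$ and $\cH(w)$ have the same first two moments.
So replacing all terms by the $\cH_\mu$ changes $\E\mathcal S$ by $O(Pb^2)=o(\sqrt{NP})$.
By (F3), $\E\mathcal S\le(E_0+\beta^{-1}\log(3/r)+o(1))\sqrt{NP}$.
Letting $\beta\to\infty$ and then $r\to0$ proves \eqref{eq:max}.

Next we control the linear part.
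By (F1), $\E\sup_W|P^{-1}\sum_\mu y^\mu s(Wx^\mu)|\le C$.
Symmetrization and contraction give
\[
\E\sup_W\Big|\frac1P\sum_\mu(y^\mu s(Wx^\mu))_--\frac12\E_x|s(Wx)|\Big|\le C\,.
\]
So whp every solution has $\|s\|_1\le K^{1/4}$, with norms taken over $x$.
Since $\|s\|_2\le C\sqrt K$ for every $W$, Eq.~\eqref{eq:split} and H\"older's inequality give
$|g_1||m|\le C\|s\|_{4/3}\le C(\|s\|_1\|s\|_2)^{1/2}\le CK^{3/8}$.
Also $|\sum_\mu y^\mu x^\mu|\le2\sqrt{NP}$ whp.
By \eqref{eq:split} and \eqref{eq:max}, whp every solution satisfies
\[
\kappa P\le\sum_\mu y^\mu s(Wx^\mu)\le(E_0+o(1))\sqrt{nP}\,.
\]
This is impossible if $\alpha>E_0^2/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(b)]
Fix $0<\eta<E_0/3$ and let $\alpha=(E_0-3\eta)^2/\kappa^2$.
By (a), it suffices to show that solutions exist whp when $\kappa$ is large.

The process $\bar\cH=P^{-1/2}\sum_\mu\cH_\mu$ has the law of $\cH$.
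With probability $1-o_N(1)$ there is an orthonormal frame $W^0$ with $v_k\bar\cH(w^0_k)\ge(E_0-\eta)\sqrt N$ for all $k$.
Indeed, among the $M$ nearly orthogonal vectors that (F3) provides for $v_k\bar\cH$, one has squared projection at most $2K/M$ onto the span of the rows already chosen.
For large $M$, orthogonalizing it costs arbitrarily little energy by (F1).

Choose $r=r(\eta)\le1$ by (F1) so that $v_k\bar\cH(w_k)\ge(E_0-2\eta)\sqrt N$ on the set
\[
\mathcal B=\{W\in\cW:\ \max_k|w_k-w_k^0|\le2r\}\,.
\]
The set $\cW$ is a union of $O(N)$-orbits, one for each Gram matrix $R$.
The orbit of $R$ contains $R^{1/2}W^0$, whose rows are within $r$ of those of $W^0$ by \eqref{eq:rows}.
In the metric $\max_k|w_k-w_k'|$, the weight space is covered by $(6/r)^n$ balls of radius $r/2$.
By transitivity, a ball of radius $r$ centered on an orbit has invariant measure at least $(r/6)^n$ in that orbit.
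Hence $\vol(\mathcal B)\ge(r/6)^n\vol(\cW)$.

On $\mathcal B$, the mean $P^{-1}\sum_\mu G_\mu(W)$ is at least $(E_0-2\eta)/\sqrt\alpha\ge(1+\eta/E_0)\kappa$.
The deviation of $G_\mu(W)$ from this mean is Gaussian, independent of $\bar\cH$, and of variance at most $2\xi(1)$.
Jensen's inequality on $\mathcal B$, conditionally on $\bar\cH$, and \eqref{eq:equiv} give
\[
n^{-1}\E\log Z^\beta\ge-\log(6/r)-\alpha\beta e^{-c\eta^2\kappa^2}-o(1)\,,
\]
with $c$ depending only on $g$.
Take $A=\log(6/r)+1$ and $\beta=C(1+\kappa)^2$ as in Proposition~\ref{prop:hard}.
The product $\alpha\beta$ stays bounded as $\kappa\to\infty$.
So the hypotheses of that proposition hold for large $\kappa$, and $Z_\kappa>0$ whp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(c)]
For a set $B$ of $\lceil(1-\eps)P\rceil$ patterns, put
\[
V_B=\min_{W\in\cW}\ \max_{\lambda\in\R_+^B,\ |\lambda|=1}\ \sum_{\mu\in B}\lambda_\mu(\kappa-G_\mu(W))\,.
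\]
Let $z$ be standard in $\R^B$.
Gordon's min-max comparison \cite{gordon} gives
\begin{align*}
\E V_B&\ge\E\min_W\max_\lambda\Big\{\sum_{\mu\in B}\lambda_\mu\big(\kappa+\sqrt{\Gamma(W,W)}\,z_\mu\big)-G(W)\Big\}-C\\
&\ge\Big(|B|\,\E\big(\kappa+\sqrt{\xi(1)}\,z_1\big)_+^2\Big)^{1/2}-(E_0+o(1))\sqrt n\,.
\end{align*}
By the assumption on $\alpha$, this is at least $c\sqrt n$ for all small $\eps$, with $c$ independent of $\eps$.
Gaussian concentration gives $\Pp(V_B\le0)\le e^{-c'n}$, with $c'$ also independent of $\eps$.
For small $\eps$, a union bound over $B$ shows that whp every $W\in\cW$ violates at least $\eps P/2$ of the Gaussian constraints.
So $\E\log Z_G^\beta\le-\beta\eps P/2+o(n)$.

Now use \eqref{eq:equiv} with the sets $\{y^\mu s(Wx^\mu)>\kappa\}$.
The corresponding partition function is at least $Z_\kappa(\cW)$, and its logarithm concentrates by bounded differences.
Since $\beta$ is arbitrary, the claim follows.
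\end{proof}

\end{document}
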